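# The Limits of Model Privacy: Optimal Defenses and Attacks for Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense against model stealing is most valuable when the error it forces on an attacker far exceeds the error it imposes on benign users. We determine how many queries such a defense can withstand, for every bounded function class, when the attacker may use any learning algorithm and the defender may use arbitrarily dependent perturbations. The answer is governed by a geometric quantity $D$, which we call the trimmed entropy. Serving a surrogate model chosen in advance keeps the ratio of privacy to utility loss large for about $D$ queries. Conversely, an attacker who sends about $D^{1+1/k}$ IID queries in $k$ rounds holds every defense to a bounded ratio. The surrogate defense is therefore optimal against sequential IID queries, up to subpolynomial factors in general and logarithmic factors for symmetric convex classes. Under a richness condition, it also withstands adaptively chosen queries once a counter is added. The exponent $1+1/k$ is sharp for every $k$. In particular, tailoring perturbations to a whole batch can square the number of queries needed to steal a model, and can do no more.

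## 1 Introduction

A prediction service reveals part of its model with every answer, and a customer who collects enough answers can build a copy (Tramèr et al., 2016). The owner can slow this process by perturbing the answers, at some cost to honest customers. Wang, Yang and Ding (2025) formalized this conflict as *model privacy*. They measure a defense by its *utility loss*, the error suffered by benign users, and its *privacy level*, the risk of the attacker's copy. We call the ratio of the second to the first the *gain*.

Those authors showed that perturbations tailored to a batch of queries can achieve unbounded gain against a known learning algorithm. For an unknown algorithm, they evaluated several particular defenses on Hölder functions and halfspaces. They left optimal attacks and defenses under sequential queries as an open problem. Three questions follow. Which model classes admit a large gain against all attackers? For how many queries? And does the defender need perturbations that depend on the whole query set?

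Existing theory does not answer these questions. Metric entropy determines minimax rates under independent noise of fixed variance (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999), and it controls classification under a fixed distribution (Benedek and Itai, 1991). Results for vanishing regression noise rely on small-ball assumptions (Mendelson, 2015) or concern particular classes (DeVore et al., 2025). For model stealing, Chandrasekaran et al. (2020) related attacks to active learning, and Karchmer (2023) studied the computational limits of query monitoring. Ghazi, Manurangsi and Steinke (2027) constructed computationally secure defenses. They also proved that, in total variation loss, an unbounded attacker steals a model from a finite class $\mathcal F$ with error $2(U+\sqrt{\ln|\mathcal F|/n})$, given $n$ queries and utility loss $U$.

The third question is related to the comparison of oblivious and sample-adaptive corruption (Blanc et al., 2022). Blanc and Valiant (2024) proved that these are equivalent for general tasks if the sample size is raised to roughly its fourth power. They also gave a nearly quadratic separation for support-size estimation, and Canonne et al. (2023) gave a separation for mean testing.

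We make three contributions. **First,** we introduce the trimmed entropy $D$ of a class and give a defense, fixed before any query arrives, that maintains a large gain for about $D$ queries. **Second,** we give an attack that holds every defense to a bounded gain using about $D^{1+1/k}$ IID queries in $k$ rounds. Together these results locate the sequential threshold for every bounded class, with no smoothness, convexity or small-ball assumption. **Third,** we prove that $1+1/k$ is the best possible exponent for each $k$. Our attacker never adapts its queries, so rounds help only by preventing the defender from looking ahead. To our knowledge, both the characterization and this hierarchy of rounds are new.

Section 2 defines the game and the trimmed entropy. Section 3 presents the defense and the attack, and Section 4 shows that the attack cannot be improved. Section 5 computes examples, and Section 6 concludes. The theorems are proved in the supplementary material at the end.

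## 2 Formulation

**Notations.** Let $\mu$ be a non-atomic probability measure on an input space $\mathcal X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. A set of functions is *$\delta$-separated* if its distinct members are at distance greater than $\delta$. The letters $C,c$ denote positive universal constants whose values may change. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.

| Symbol | Meaning |
|---|---|
| $\mathcal F$ | A nonempty class of measurable functions $\mathcal X\to[-1,1]$ |
| $f,\ \hat f$ | The defender's model and the attacker's copy |
| $n,\ k$ | Numbers of queries and rounds |
| $U,\ L$ | A utility budget $U\in(0,1]$, and $L=\ln(e/U)$ |
| $V_{n,k}(U)$ | The optimal privacy level |
| $D(U,\lambda)$ | The trimmed entropy |

### 2.1 Threat Model and Objectives

Both players know $\mathcal F$, $\mu$, $n$ and $U$, and only the defender knows $f\in\mathcal F$. Queries $X_1,\dots,X_n$ are IID from $\mu$ and arrive in $k$ consecutive batches. The attacker fixes the batch sizes in advance, with empty batches allowed, and benign users follow the same schedule.

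A defense $M$ must answer each batch before seeing the next. Its responses $Y_i\in\mathbb R$ may depend on $f$, on private randomness and on all queries received so far. Following Wang, Yang and Ding (2025), we use squared error and set

$$
u_n(M)=\sup_{f\in\mathcal F}\mathbb E\,\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2,
\qquad
\mathrm{PL}_n(M)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .
$$

The infimum is over all learning algorithms.

**Definition 1 (Optimal Privacy Level).** Let

$$
V_{n,k}(U)=\min_{\text{batch sizes}}\ \sup_{M:\,u_n(M)\le U}\mathrm{PL}_n(M).
$$

This quantity is non-decreasing in $U$ and non-increasing in $k$. The batch protocol has $k=1$, and the sequential protocol has value $V_n^{\rm seq}=V_{n,n}$. We also consider attackers who choose each query from the earlier responses. For them, the infimum includes the query strategy, while utility is still measured on IID queries.

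A defense is *static* if it picks a function $\tilde f$ before any query arrives, possibly at random, and answers $Y_i=\tilde f(X_i)$. Static defenses are available in every protocol.

A constant gain is easy to obtain. Suppose $f_0,f_1\in\mathcal F$ are at distance $\Delta\ge\sqrt U$. Serving $f_0$ in place of $f_1$ with probability $U/\Delta^2$ gives privacy at least $U/4$ against every attacker. The issue is when the gain can be large.

### 2.2 Trimmed Entropy

A defender can afford to erase a difference between two models if it is small in $L_2$. A large difference cannot be erased, but it is rarely observed if it is confined to a small set. The following quantity combines the two effects.

**Definition 2 (Trimmed Entropy).** For $p\ge0$, let

$$
|h|_p=\inf\{\|h\mathbf 1_{A^c}\|:\mu(A)\le p\},
\qquad
B(f_0,p,\tau)=\{f\in\mathcal F:|f-f_0|_p\le\tau\}.
$$

For $\lambda\ge1$, the trimmed entropy $D(U,\lambda)$ is the smallest $D\in[1,\infty]$ such that

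$$
\ln|S|\le Dp
$$

for all $f_0\in\mathcal F$, $p\in(0,1]$, $\tau\ge\sqrt U$ and all finite $\sqrt\lambda\,\tau$-separated sets $S\subset B(f_0,p,\tau)$.

The discarded set $A$ may differ from one member of $S$ to another. The ratio $\ln|S|/p$ is the information the attacker needs, divided by the probability that a query supplies any. Note that $D$ is non-increasing in both arguments.

We record three facts. First, because $\mu$ is non-atomic, for $p\in(0,1]$ there are $t\ge0$ and a set $A$ of measure $p$ with $|h|\ge t$ on $A$ and $|h|\le t$ off $A$. This *trimming set* attains the infimum, and

$$
\|\min(|h|,t)\|^2=pt^2+|h|_p^2. \tag{1}
$$

Second, extending $\{f_0\}$ to a maximal separated set shows that, for $\tau\ge\sqrt U$ and $D=D(U,\lambda)<\infty$,

$$
B(f_0,p,\tau)\ \text{contains a }\sqrt\lambda\,\tau\text{-net of itself that includes }f_0\text{ and has at most }e^{Dp}\text{ points}. \tag{2}
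$$

If $Dp<\ln2$, this net is $\{f_0\}$. Third, discarding the union of two trimming sets gives, for $f,g\in B(f_0,p,\tau)$,

$$
|f-g|_{2p}\le2\tau,\qquad \|f-g\|^2\le4\tau^2+8p. \tag{3}
$$

## 3 Defending against an Unknown Attacker

### 3.1 A Static Defense

The defense answers like a common decoy $f_0$, except on the small set where doing so would cost too much.

> **Algorithm 1: Defense Mechanism "Decoy Splicing"**
>
> *Input:* the model $f$, a finite set $S\subset B(f_0,p,\tau)$, and a budget $U\le\tau^2$.
>
> 1. Toss one coin with heads probability $U/(2\tau^2)$. On tails, or if $f\notin S$, answer all queries truthfully.
> 2. Otherwise let $A$ be the trimming set of $f-f_0$. Set $\tilde f=f_0$ off $A$. On $A$, let $\tilde f$ be $f$ rounded to the nearest multiple of $1/\lceil1/\tau\rceil$. Answer $Y_i=\tilde f(X_i)$.
> 3. *(Optional counter for Step 2.)* Once $\lceil2np+L+2\rceil$ answers have differed from $f_0(X_i)$, answer all later queries with $f_0$.

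**Theorem 1.** *Let $\tau^2\ge U$ and $\delta^2\ge8\tau^2$. Let $S\subset B(f_0,p,\tau)$ be finite and $\delta$-separated, and suppose $1\le n\le\ln|S|/(52pL)$.*

*(i) Without the counter, Decoy Splicing is a static defense with $u_n\le U$ and*
$$
\mathrm{PL}_n\ge\frac{\delta^2}{56\,\tau^2}\,U .
$$

*(ii) If $\ln|S|\ge120L^2$, the version with the counter satisfies the same bounds against every adaptive query strategy.*

*In particular, if $\lambda\ge8$ and $n<D(U,\lambda)/(52L)$, some static defense has $u_n\le U$ and $\mathrm{PL}_n\ge\lambda U/56$.*

The counter is a simple extraction monitor in the spirit of Kesarwani et al. (2018). Its analysis uses transcript counting, as in adaptive data analysis (Dwork et al., 2015).

**Remark 1 (Richness Condition).** Part (ii) requires some condition on $|S|$. The class $\{0,\mathbf 1_A\}$ has $D\ge\ln2/\mu(A)$ whenever $\lambda U<\mu(A)$. Yet an attacker can draw the query at a uniformly random position $i$ from $\mu(\cdot\mid A)$, draw the rest from $\mu$, and output $Y_i\mathbf 1_A$. Its risk is at most $U$ for every $n$ and every defense within budget.

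### 3.2 An Attack against Every Defense

The attack first learns $f$ outside a large exceptional set, then shrinks that set in each round. It uses a median-of-means selection rule (compare Lugosi and Mendelson, 2020).

Given a finite set $\mathcal N$ of functions and $q\in(0,1]$, split a batch into as many blocks of size $\lceil64/q\rceil$ as possible, say $K$. Write $\|\cdot\|_I$ for the root mean square over block $I$. The rule $\mathrm{Select}(\mathcal N,q)$ returns a $g\in\mathcal N$ that minimizes the $\lceil K/2\rceil$-th smallest of the numbers $\|Y-g\|_I$.

The realized size of the perturbations is unknown, so the attack tries several guesses and chooses among them by the method of Lepski (1991). Let

$$
\mathcal G=\{2^i\sqrt U:\ 0\le i\le\lceil\log_2(2/\sqrt U)\rceil\},\qquad\text{so that }|\mathcal G|\le3L .
$$

> **Algorithm 2: Attack Strategy "Successive Trimming"**
>
> *Input:* $k$, $\lambda$ and $D=D(U,\lambda)$. Put $p_j=(2D)^{-j/k}$ and $R=\sqrt\lambda\,(18\sqrt\lambda)^k$.
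>
> 1. Send IID queries in $k$ batches whose sizes differ by at most one.
> 2. For each $s\in\mathcal G$, put $\tau_j=(18\sqrt\lambda)^js$ and fix any $g_0^s\in\mathcal F$. For $j=1,\dots,k$, take the net $\mathcal N$ of $B(g^s_{j-1},p_{j-1},\tau_{j-1})$ given by (2), and compute $g^s_j=\mathrm{Select}(\mathcal N,p_j)$ on batch $j$.
> 3. Output $g_k^s$ for the smallest $s\in\mathcal G$ such that $\|g_k^s-g_k^{s'}\|\le2Rs'$ for all $s'\ge s$ in $\mathcal G$.

**Theorem 2.** *Let $\lambda\ge1$, $k\ge1$ and $D=D(U,\lambda)<\infty$. If*
$$
n\ge CkD\,\big(D^{1/k}+\ln k+L\big),
$$
*then Successive Trimming satisfies $\mathbb E\|\hat f-f\|^2\le(C\lambda)^{k+1}U$ for every $f\in\mathcal F$ and every defense with $u_n\le U$. Hence*
$$
V_{n,k}(U)\le(C\lambda)^{k+1}U .
$$

Theorems 1 and 2 give a sharp threshold for every class. Define

$$
\gamma=\lim_{\lambda\to\infty}\limsup_{U\to0}\frac{\ln D(U,\lambda)}{\ln(1/U)}\in[0,\infty].
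$$

**Corollary 1.** *Suppose $\mathcal F$ has positive diameter, and let $U_n=n^{-a}$ with $a>0$.*

*(i) If $a\gamma>1$, static defenses with utility loss at most $U_n$ achieve $\limsup_n\mathrm{PL}_n/U_n=\infty$.*

*(ii) If $a\gamma<1$, then $V_n^{\rm seq}(U_n)\asymp U_n$. More precisely, $V_{n,k}(U_n)\asymp U_n$ for every fixed $k$ with $a\gamma(1+1/k)<1$.*

Two observations follow. **1: The geometry of the class decides whether a large gain is possible.** Under sequential queries, the transition occurs at $U=n^{-1/\gamma}$. **2: Dependence on past queries does not move this transition.** Suppose no static defense attains privacy $\lambda U/56$ at sample size $n_0$, where $\lambda\ge8$. Then $D\le52Ln_0$, so no defense of any kind exceeds privacy $(C\lambda)^{k+1}U$ after about $n_0^{1+1/k}$ queries in $k$ rounds.

### 3.3 Symmetric Convex Classes

For fixed $\lambda$, taking $k\approx\sqrt{\ln D}$ in Theorem 2 gives gain $D^{o(1)}$ after $LD^{1+o(1)}$ queries. Both losses become logarithmic for symmetric convex classes. These include uniformly bounded balls in Sobolev spaces, reproducing kernel Hilbert spaces and the variation spaces of two-layer networks.

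**Theorem 3.** *Suppose $\mathcal F$ is convex and $\mathcal F=-\mathcal F$. Let $\lambda\ge1$, $D=D(U,\lambda)<\infty$ and $\ell=\ln(eD/U)$. If $n\ge C\lambda D\ell^3$, then*
$$
V_n^{\rm seq}(U)\le V_{n,\lceil\ell\rceil}(U)\le C\lambda^2\ell^2\,U .
$$

## 4 Defending against Batch Queries

Theorem 2 requires about $D^2$ queries in one round and $D^{3/2}$ in two. We now show that each of these exponents is necessary, using a construction reminiscent of pointer chasing (Nisan and Wigderson, 1993).

**The model class.** Fix integers $k\ge1$ and $r\ge2$. Take a complete $r$-ary tree with leaves at level $0$ and root at level $k$. Join every leaf to one extra vertex, called the *ground*.

Layer $0$ consists of the edges at the ground. For $1\le j\le k$, layer $j$ consists of the edges between levels $j-1$ and $j$. The *successor* of an edge in layer $j<k$ is the edge from its level-$j$ endpoint to that vertex's parent.

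Let $\mu$ be uniform on $[0,1]$. Give layer $j$ an interval of length $w_j=r^{-j}/Z$, where $Z=\sum_{j=0}^kr^{-j}\in[1,2]$. Divide this interval into equal cells, one for each edge of the layer. For a labeling $\theta$ of the vertices by $\pm1$, with the ground labeled $+1$, define

$$
f_\theta=a_j\,\theta_u\theta_v\quad\text{on the cell of the edge }uv\text{ in layer }j,\qquad a_j=r^{(j-k)/2}.
$$

Let $\mathcal F$ consist of all the functions $f_\theta$.

> **Algorithm 3: Defense Mechanism "Path Blocking"**
>
> Answer $0$ if the queried edge has a successor that was queried in the current batch or an earlier one. Otherwise answer truthfully.

**Theorem 4.** *For this class, the following hold.*

*(i) For every $U$, we have $D(U,16(k+1))\le4(k+1)\,r^k\ln(2r^k)$.*

*(ii) Let $G\ge1$, $U=r^{-k}/(4G)$ and $n\le r^{k+1}/(4kG)$. For every choice of $k$ batch sizes, Path Blocking has $u_n\le U$ and $\mathrm{PL}_n\ge GU$.*

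Thus, for fixed $k$, an arbitrarily large constant gain survives $D^{1+1/k}$ queries, up to logarithmic factors. This matches Theorem 2.

A single extra round can remove a polynomial gain. Fix $0<\eta<1/(k+1)$, take $G=r^\eta$ and $n=\lfloor r^{k+1-\eta}/(4k)\rfloor$, and let $r\to\infty$. Theorems 4 and 2 give

$$
V_{n,k}(U)\ge r^\eta U,\qquad V_{n,k+1}(U)\lesssim U .
$$

The queries have the same distribution in both games. Only the timing of the answers differs.

The exponential factor $(C\lambda)^{k+1}$ in Theorem 2 is also unavoidable, however many rounds are used.

**Theorem 5.** *For integers $k\ge1$, $r\ge2$ and any $\lambda\ge64$, there are a finite class and a budget $U\ge(\lambda r)^{-(k+1)}$ such that*
$$
D(U,\lambda)\le16\,r^k\ln(4r^{k+1})
\qquad\text{and}\qquad
V_n^{\rm seq}(U)\ge\tfrac14(\lambda/32)^{k+1}U\quad\text{for all }n\le\frac{r^{k+1}}{4(k+2)} .
$$

In particular, the logarithmic bounds of Theorem 3 do not extend to general classes.

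## 5 Examples

Let $H(\delta)$ be the logarithm of the largest size of a $\delta$-separated subset of $\mathcal F$. For $\lambda\ge8$,

$$
H(\sqrt{\lambda U})\le D(U,\lambda)\le1+2H(\sqrt{\lambda U})/U. \tag{4}
$$

The first inequality is the case $p=1$ of Definition 2. The second holds because (3) forces $p>\tau^2/2$ whenever $|S|\ge2$. The next two examples attain the two ends of (4), so metric entropy alone does not determine the threshold.

**Example 1 (Hölder Functions).** Let $\mathcal F$ consist of the functions on $[0,1]^d$ with $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_2^\alpha$, where $0<\alpha\le1$. Let $\mu$ have density at least $c_0>0$, and fix $\lambda\ge36$.

Take $f\in B(f_0,p,\tau)$ with $\tau\le1$, and let $A$ be the trimming set of $h=f-f_0$. Partition the domain into $N\lesssim\tau^{-d/\alpha}$ equal cubes on which every such $h$ varies by at most $\tau$. At most $2pN/c_0$ cubes have half or more of their mass in $A$. On any other cube $I$,

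$$
\int_Ih^2\,d\mu\le4\int_{I\setminus A}h^2\,d\mu+2\tau^2\mu(I).
$$

So $h$ is within $3\tau$ of a function that is a constant multiple of $\tau$ on each cube of the first kind and zero elsewhere. Counting these functions gives $D\lesssim LU^{-d/(2\alpha)}$. Since $H(\delta)\gtrsim\delta^{-d/\alpha}$ (Kolmogorov and Tikhomirov, 1959), we obtain $\gamma=d/(2\alpha)$. This recovers the threshold $U=n^{-2\alpha/d}$ in the nearest-neighbor analysis of Wang, Yang and Ding (2025).

**Example 2 (Hard Labels).** Let $\mathcal F$ be $\{0,1\}$-valued with $H(\delta)\asymp\delta^{-2\rho}$, where $\rho>0$. Squared error is then zero-one loss, and Decoy Splicing returns hard labels.

For a large constant $K$, we have $H(\delta)-H(K\delta)\gtrsim\delta^{-2\rho}$. Hence some ball of radius $K\delta$, centered at a member $f_0$, contains a $\delta$-separated set $S$ with $\ln|S|\gtrsim\delta^{-2\rho}$. This set lies in $B(f_0,K^2\delta^2,\tau)$ for every $\tau$. Together with (4), this gives $\gamma=1+\rho$.

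For $U=n^{-a}$, the optimal sequential privacy level is

$$
n^{-\min\{a,\ 1/(1+\rho)\}+o(1)},
$$

whether the attacker's queries are IID or adaptively chosen. The upper bound follows from Corollary 1 and monotonicity in $U$. For $a\le1/(1+\rho)$, the lower bound is the $U/4$ of Section 2.1. For larger $a$, apply Theorem 1(ii) with $\tau^2=U$ and $\delta^2$ a small multiple of $(nL)^{-1/(1+\rho)}$.

**Example 3 (Logistic Regression with Soft Labels).** Let $\mu=N(0,I_d)$ with $d\ge2$. Consider $f_w(x)=1/(1+e^{-\beta w^{\mathsf T}x})$, where $\|w\|_2=1$ and $\beta\ge1$ is known. Without a defense, $d$ queries reveal $w$. We claim that for a large constant $\lambda$ and $U\le c/(\lambda\beta)$,

$$
d\beta/L\lesssim D(U,\lambda)\lesssim d\beta L .
$$

Put $h=f_w-f_{w'}$, $\alpha=\|w-w'\|_2$, $\kappa=\min(1,\beta\alpha)$ and $\nu=\max(\alpha,1/\beta)$. The Gaussian variables $Z_\pm=(w\pm w')^{\mathsf T}X/2$ are independent. We have $|h|\ge c\kappa$ on the event $\{|Z_-|\ge\alpha/2,\ |Z_+|\le\nu/2\}$, which has probability at least $c\nu$.

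For $\alpha\le1$, integrating over $Z_+$ first gives $\|h\|^2\le\mathbb E\min(2|Z_-|,\beta Z_-^2)\le\kappa^2\nu$. For $\alpha>1$, the bound $\|h\|^2\le\kappa^2\nu$ is trivial. Therefore $|h|_{c/\beta}\ge c\|h\|$, and (3) forces $p\gtrsim1/\beta$ whenever $|S|\ge2$. Since $\|h\|^2\le\beta\alpha^2$, we also have $H(\sqrt{\lambda U})\lesssim dL$. This proves the upper bound.

For the lower bound, take at least $e^{cd}$ unit vectors within $1/\beta$ of a unit vector $w_0$, at mutual distances at least $c/\beta$. Their models are $c/\sqrt\beta$-separated. Each differs from $f_{w_0}$ by at most $\sqrt U$ outside

$$
\{|w_0^{\mathsf T}x|\le4L/\beta\}\cup\{|(w-w_0)^{\mathsf T}x|>2L/\beta\},
$$

a set of measure $O(L/\beta)$. This proves the claim. Up to logarithms, the best defense multiplies the cost of stealing by the weight norm $\beta$.

## 6 Conclusions

One geometric quantity determines how long privacy can greatly exceed utility loss against an unknown attacker. Under sequential queries, a surrogate chosen in advance attains the optimal threshold. Under batch queries, the defender can do better by looking ahead, and the largest possible improvement with $k$ rounds is from $D$ queries to $D^{1+1/k}$.

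These results have three limits. They locate the transition between bounded and unbounded gain, but do not give the size of an unbounded gain for every class. They cover adaptively chosen queries only under the condition of Theorem 1(ii). Finally, they are minimax and information-theoretic: the defense protects a hard subfamily of $\mathcal F$, and the attack need not be computationally efficient.

## Supplementary Material: Proofs

### S.1 Proof of Theorem 1

The assumption on $n$ implies $|S|\ge2$. Hence $\tau<1$, and (3) gives $p>\tau^2/2$. The rounding grid has $Q\le5/\tau$ points in $[-1,1]$, so

$$
\ln(Q/p)\le\ln(10/\tau^3)\le3L .
$$

For $f\in S$, the surrogate satisfies $\|\tilde f-f\|^2\le\tau^2+\tau^2/4$ and $\mu(\tilde f\ne f_0)\le p$.

Draw $f$ uniformly from $S$ and condition on heads. Call an answer a *deviation* if it differs from $f_0(X_i)$. The number of ways to specify the positions and values of at most $b$ deviations is at most

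$$
\sum_{j\le b}\binom njQ^j\le(Q/p)^b(1+p)^n\le e^{3Lb+np}. \tag{5}
$$

Once the attacker's randomness is fixed, including that used to draw queries, the deviations determine its entire view. This holds for adaptive queries too.

Say the attack *succeeds* if $\|\hat f-f\|\le\delta/2$. Each view leads to success for at most one member of $S$. So the probability of succeeding with at most $b$ deviations is at most $e^{3Lb+np}/|S|$.

*(i)* The utility loss is at most $\frac U{2\tau^2}\cdot\frac54\tau^2\le U$. Take $b=\lfloor4np\rfloor$. By Markov's inequality, more than $b$ deviations occur with probability at most $1/4$. The bound (5) is at most $e^{13Lnp}\le|S|^{1/4}$. The success probability is therefore at most

$$
\tfrac14+2^{-3/4}<\tfrac67 .
$$

The average risk given heads is at least $\delta^2/28$. Multiplying by $U/(2\tau^2)$ proves the claim.

*(ii)* Take $b=\lceil2np+L+2\rceil\le2np+4L$. For IID queries, let $N$ count the indices with $\tilde f(X_i)\ne f_0(X_i)$. Then

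$$
\mathbb P(N>b)\le e^{-b}\,\mathbb Ee^N\le e^{-b+2np}\le U/e^3 .
$$

The counter changes no answer unless $N>b$, and every squared error is at most $4$. So the loss given heads is at most $\frac54\tau^2+4U/e^3\le2\tau^2$, and $u_n\le U$.

No query strategy sees more than $b$ deviations. The bound (5) is at most $e^{7Lnp+12L^2}\le|S|^{1/4}$, because $7/52+12/120<1/4$. The success probability is at most $2^{-3/4}$, and we conclude as in (i).

For the final assertion, the inequality $D>52Ln$ supplies a set $S$ in Definition 2 with $\ln|S|>52Lnp$. Apply (i) with $\delta^2=\lambda\tau^2$. ∎

### S.2 Proof of Theorem 2

**Lemma 1.** *Fix $f$, a finite set $\mathcal N$ and $q\in(0,1]$, and let $\delta=\min_{g\in\mathcal N}\|f-g\|$. Suppose $\mathrm{Select}(\mathcal N,q)$ uses $K\ge1$ blocks of IID queries. With probability at least $1-(|\mathcal N|+1)e^{-K/128}$ over the queries, its output $\hat g$ satisfies*
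$$
|f-\hat g|_q\le9(\delta+\sigma)
$$
*simultaneously for all response vectors $Y$. Here $\sigma$ is the root mean square of $Y_i-f(X_i)$ over the queries used.*

*Proof.* Fix $g\in\mathcal N$ and put $h=f-g$. Take $t$ from (1) with $p=q$, and let $W=\min\{h(X)^2,t^2\}$. Then $\mathbb EW=qt^2+|h|_q^2$, and

$$
\mathbb EW^2\le t^2\,\mathbb EW\le(\mathbb EW)^2/q .
$$

Blocks have size at least $64/q$. By Chebyshev's inequality, a block average of $W$ is below $\mathbb EW/2$ with probability at most $1/16$. So each block satisfies, with probability at least $15/16$,

$$
\|f-g\|_I\ge|f-g|_q/\sqrt2. \tag{6}
$$

Let $g^*$ attain $\delta$. By Markov's inequality, each block satisfies, with probability at least $15/16$,

$$
\|f-g^*\|_I\le4\delta. \tag{7}
$$

By Hoeffding's inequality and a union bound, with the stated probability each of these $|\mathcal N|+1$ conditions fails on fewer than $K/8$ blocks. This event depends only on the queries.

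On this event, take any $Y$. At most $K/9$ blocks have $\|Y-f\|_I>3\sigma$. By (7), $\|Y-g^*\|_I\le4\delta+3\sigma$ on more than half of the blocks. By the definition of $\hat g$, we then have $\|Y-\hat g\|_I\le4\delta+3\sigma$ on at least half of them.

Since $1/8+1/9<1/2$, one of these blocks also satisfies $\|Y-f\|_I\le3\sigma$ and satisfies (6) for $\hat g$. On that block, $|f-\hat g|_q\le\sqrt2\,(4\delta+6\sigma)\le9(\delta+\sigma)$. ∎

*Proof of Theorem 2.* **Step 1: Every selection is accurate.** We have $p_j\ge1/(2D)$, and each batch has at least $n/(2k)$ queries. For large $C$, round $j$ therefore uses at least $n/(4k)$ queries, arranged in $K_j\ge np_j/(260k)$ blocks. Let $\sigma_j$ be the root mean square perturbation on these queries, and put $\sigma=\max_j\sigma_j$. Then

$$
\mathbb E\sigma^2\le\sum_j\mathbb E\sigma_j^2\le4kU. \tag{8}
$$

The nets used in round $j$ are determined by earlier queries and responses. Those responses were issued before batch $j$ was seen, so the nets are independent of batch $j$. This is the only place where rounds are used. Only finitely many nets can arise, so all choices can be made measurably.

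Apply Lemma 1 conditionally on the past. Since $Dp_{j-1}\le2p_jD^{1+1/k}$, the failure probability for a given pair $(j,s)$ is at most

$$
2\exp\Big\{-p_j\Big(\frac n{128\cdot260\,k}-2D^{1+1/k}\Big)\Big\}\le\frac U{3kL}
$$

for large $C$. Thus the conclusion of Lemma 1 holds for all pairs $(j,s)$ on an event $E$ of probability at least $1-U$.

**Step 2: The exceptional set shrinks.** Work on $E$ and fix a guess $s\ge\sigma$. We claim that $f\in B(g_j^s,p_j,\tau_j)$ for every $j$. This holds for $j=0$, because $p_0=1$. If it holds for $j-1$, the net of round $j$ has a point within $\sqrt\lambda\,\tau_{j-1}$ of $f$. Lemma 1 gives

$$
|f-g_j^s|_{p_j}\le9(\sqrt\lambda\,\tau_{j-1}+s)\le\tau_j ,
$$

which proves the claim. Since $Dp_k=1/2<\ln2$, fact (2) now yields

$$
\|f-g_k^s\|\le\sqrt\lambda\,\tau_k=Rs. \tag{9}
$$

**Step 3: Choosing the guess.** Suppose $\sigma\le2$, and let $s^*$ be the smallest guess that is at least $\sigma$. Then $s^*\le\max(\sqrt U,2\sigma)$. By (9), $s^*$ passes the test in the last step of the algorithm. The chosen guess is therefore at most $s^*$, and

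$$
\|\hat f-f\|\le\|\hat f-g_k^{s^*}\|+\|g_k^{s^*}-f\|\le3Rs^* .
$$

If $\sigma>2$, we use $\|\hat f-f\|\le2$. In both cases $\|\hat f-f\|^2\le9R^2(U+4\sigma^2)$ on $E$. By (8),

$$
\mathbb E\|\hat f-f\|^2\le9\lambda(324\lambda)^k(1+16k)U+4U\le(C\lambda)^{k+1}U. \qquad ∎
$$

### S.3 Proof of Corollary 1

*(i)* Choose $\gamma'<\gamma$ with $a\gamma'>1$, and fix $\lambda\ge8$. Since $D$ is non-increasing in $\lambda$, there are arbitrarily small $U$ with $D(U,\lambda)\ge U^{-\gamma'}$. For such $U$, put $n=\lceil U^{-1/a}\rceil$. Then $U_n\le U$, and for small enough $U$,

$$
D(U_n,\lambda)\ge(n-1)^{a\gamma'}>52\,n\ln(e/U_n).
$$

Theorem 1 gives $\mathrm{PL}_n/U_n\ge\lambda/56$ for infinitely many $n$, and $\lambda$ is arbitrary.

*(ii)* Choose $\gamma'>\gamma$ with $a\gamma'(1+1/k)<1$. Then choose $\lambda$ such that $D(U,\lambda)\le U^{-\gamma'}$ for all small $U$. Theorem 2 applies for all large $n$, and Section 2.1 gives the lower bound $U_n/4$. If $a\gamma<1$, a suitable $k$ exists, and $V_n^{\rm seq}\le V_{n,k}$. ∎

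### S.4 Proof of Theorem 3

In this section, put $p_j=2^{-j}$, and let $J$ be the least integer with $Dp_J\le1/2$. Then $1\le J\le2\ell$ and $p_J>1/(4D)$.

Call $\psi$ a *$p$-test* if $\|\psi\|\le1$ and $|\psi|\le p^{-1/2}$. Every $h$ has a $p$-test with

$$
\langle\psi,h\rangle\ge|h|_p. \tag{10}
$$

Indeed, by (1) we may take $\psi=\operatorname{sign}(h)\min(|h|,t)/(pt^2+|h|_p^2)^{1/2}$, or $\psi=0$ if the denominator vanishes.

The next lemma says that few tests suffice to control the norm on $\mathcal F$. It plays the role of the low-$M^*$ estimate in convex geometry (Pajor and Tomczak-Jaegermann, 1986).

**Lemma 2.** *There are finite families $\Psi_j$ of $p_j$-tests, $1\le j\le J$, with $\ln|\Psi_j|\le2Dp_j+C\ell$, whose union $\Psi$ satisfies*
$$
\|h\|^2\le50\lambda J\Big(\lambda U+\max_{\psi\in\Psi}\langle\psi,h\rangle^2\Big)\qquad\text{for all }h\in\mathcal F .
$$

*Proof.* Note that $0\in\mathcal F$. For $0\le j\le J$, let $\mathcal N_j$ be the union over $s\in\mathcal G$ of the nets (2) for $B(0,p_j,s)$. Then $|\mathcal N_j|\le3Le^{Dp_j}$ and $\mathcal N_J=\{0\}$. Using the smallest guess $s\ge|h|_{p_j}$ shows that

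$$
\min_{g\in\mathcal N_j}\|h-g\|^2\le4\lambda(U+|h|_{p_j}^2)\qquad\text{for all }h\in\mathcal F. \tag{11}
$$

By (2) with $p=1$, the class has a $\sqrt{\lambda U}$-net $\mathcal F_0\subset\mathcal F$ of size at most $e^D$.

Let $h_0$ be uniformly distributed on any nonempty subset of $\mathcal F_0$. Recursively, let $W_j$ be the nearest point of $\mathcal N_j$ to $h_j$, with a fixed rule for ties, and put

$$
h_{j+1}=\mathbb E(h_0\mid W_j).
$$

By convexity, every $h_j$ takes values in $\mathcal F$. The $\sigma$-fields generated by $h_0,W_0,W_1,\dots$ decrease. Hence $h_{j+1}=\mathbb E(h_j\mid W_j)$, and the increments $h_j-h_{j+1}$ are orthogonal to one another and to $h_J$. Conditional means minimize squared error, so (11) gives

$$
\mathbb E\|h_0\|^2=\sum_{j<J}\mathbb E\|h_j-h_{j+1}\|^2+\mathbb E\|h_J\|^2
\le\sum_{j=0}^J\mathbb E\|h_j-W_j\|^2
\le4\lambda\sum_{j=0}^J\big(U+\mathbb E|h_j|_{p_j}^2\big).
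$$

Here $|h_0|_{p_0}=0$. For $j\ge1$, the function $h_j$ takes at most $|\mathcal N_{j-1}|\le3Le^{2Dp_j}$ values. Let $\Phi_j$ contain one $p_j$-test satisfying (10) for each value, and let $\Phi=\bigcup_j\Phi_j$.

The test $\psi_j$ assigned to $h_j$ is a function of $W_{j-1}$. By Jensen's inequality,

$$
\mathbb E|h_j|_{p_j}^2\le\mathbb E\langle\psi_j,h_j\rangle^2\le\mathbb E\langle\psi_j,h_0\rangle^2\le\mathbb E\max_{\psi\in\Phi}\langle\psi,h_0\rangle^2 .
$$

Define $\xi(h)=\|h\|^2-4\lambda J\max_{\psi\in\Phi}\langle\psi,h\rangle^2$. We have shown that $\mathbb E\xi(h_0)\le8\lambda JU$. Also, $\xi\ge-4\lambda J$ on $\mathcal F$. Therefore

$$
\mathbb P\{\xi(h_0)\le16\lambda JU\}\ge\frac{8U}{4+16U}\ge0.4\,U .
$$

Start with all of $\mathcal F_0$, remove the members with $\xi\le16\lambda JU$, and repeat the construction on those that remain. After $\lceil3D/U\rceil$ repetitions none remain. Let $\Psi_j$ be the union of the families $\Phi_j$ produced along the way. It has the stated size, and every $g\in\mathcal F_0$ satisfies

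$$
\|g\|^2\le16\lambda JU+4\lambda J\max_{\psi\in\Psi}\langle\psi,g\rangle^2 .
$$

For $h\in\mathcal F$, choose $g\in\mathcal F_0$ with $\|h-g\|^2\le\lambda U$. The inequalities $\|h\|^2\le2\|g\|^2+2\lambda U$ and $\langle\psi,g\rangle^2\le2\langle\psi,h\rangle^2+2\lambda U$ complete the proof. ∎

*Proof of Theorem 3.* Use $k=\lceil\ell\rceil$ batches of nearly equal size, and start from the estimate $g=0$. Put $\eta^2=1/(3200\lambda J)$. Let $\sigma_t$ be the root mean square perturbation in batch $t$, so that $\mathbb E\max_t\sigma_t^2\le2kU$.

Consider round $t$, with current estimate $g\in\mathcal F$. This estimate is independent of the current batch. For each $j$, split the batch into $K_j=\lceil C_1(Dp_j+\ell)\rceil$ equal blocks of the largest possible size, where $C_1$ is a large constant. Because $n\ge C\lambda D\ell^3$ and $p_j>1/(4D)$, each block has size at least $16/(\eta^2p_j)$, and the blocks cover at least half of the batch.

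For $\psi\in\Psi_j$, let $z_\psi$ be a median of the block averages of $\psi(X_i)\{Y_i-g(X_i)\}$. The variance of $\psi(f-g)$ is at most $\|f-g\|^2/p_j$. By the Chebyshev and Markov inequalities, each of the following holds on a given block with probability at least $15/16$:

- the block average of $\psi(f-g)$ is within $\eta\|f-g\|$ of its mean;
- $\|\psi\|_I\le4$.

By Hoeffding's inequality and the choice of $C_1$, with probability at least $1-U$ each condition fails on fewer than one eighth of the blocks, for every test and every round.

At most one ninth of the blocks have $\|Y-f\|_I>3\sqrt2\,\sigma_t$. So all three bounds hold on a majority of the blocks, and the Cauchy–Schwarz inequality gives

$$
|z_\psi-\langle\psi,f-g\rangle|\le\varepsilon:=\eta\|f-g\|+17\sigma_t\qquad\text{for all }\psi\in\Psi .
$$

Choose the next estimate $g'\in\mathcal F_0$ to minimize $\max_\psi|z_\psi-\langle\psi,g'-g\rangle|$. The net point nearest to $f$ makes this quantity at most $\varepsilon+\sqrt{\lambda U}$. Hence $|\langle\psi,f-g'\rangle|\le2\varepsilon+\sqrt{\lambda U}$ for all $\psi$. Lemma 2, applied to $(f-g')/2\in\mathcal F$, gives

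$$
\|f-g'\|^2\le300\lambda^2JU+400\lambda J\varepsilon^2\le\tfrac14\|f-g\|^2+C\lambda J(\lambda U+\sigma_t^2).
$$

After $k$ rounds the squared error is at most $4^{-k}+C\lambda J(\lambda U+\max_t\sigma_t^2)$, and $4^{-k}\le U$. The failure event contributes at most $4U$ to the risk. The risk is therefore at most $C\lambda J(\lambda+k)U\le C\lambda^2\ell^2U$. ∎

### S.5 Proof of Theorem 4

Every layer carries the same squared norm $m=a_j^2w_j=r^{-k}/Z$. Every cell outside layer $0$ has measure $r^{-(k+1)}/Z$.

*(i)* Fix a center $f_{\theta^0}$ and a model $f_\theta\in B(f_{\theta^0},p,\tau)$. Let $\varphi_j$ be the fraction of level-$j$ vertices at which $\theta\ne\theta^0$. Let $\omega_j$ be the fraction of layer-$j$ edges on which the two models differ.

If the labelings differ at the upper endpoint of an edge, then either they differ at its lower endpoint or the models differ on that edge. The endpoints of a uniformly random edge in a layer are uniform on their levels. So $\varphi_j\le\varphi_{j-1}+\omega_j$, with $\varphi_{-1}=0$ for the ground.

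Let $\pi_j$ be the measure of the trimming set within layer $j$. Let $\tau_j^2$ be the squared norm of $f_\theta-f_{\theta^0}$ on the rest of that layer. Then $\tau_j^2\ge4a_j^2(\omega_jw_j-\pi_j)$, which gives $\omega_j\le\pi_j/w_j+\tau_j^2/(4m)$. Since $w_j$ decreases in $j$, summing yields

$$
\varphi_j\le\frac p{w_j}+\frac{\tau^2}{4m}.
$$

Each level is therefore of one of two kinds. Either $\varphi_j\le2p/w_j$, in which case at most $4pr^k$ of its $r^{k-j}$ labels differ from $\theta^0$, or else $\varphi_j\le\tau^2/(2m)$.

Obtain $\theta'$ from $\theta$ by resetting the levels of the second kind to $\theta^0$. This changes at most a fraction $\tau^2/m$ of the edges in each layer, so

$$
\|f_\theta-f_{\theta'}\|^2\le4(k+1)\tau^2 .
$$

Distinct members of a $4\sqrt{k+1}\,\tau$-separated set thus have distinct labelings $\theta'$. Each $\theta'$ differs from $\theta^0$ in at most $4(k+1)pr^k$ places, and the tree has at most $2r^k-1$ vertices. Hence there are at most $(2r^k)^{4(k+1)pr^k}$ choices of $\theta'$, which proves (i).

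*(ii)* Put $\alpha=nr^{-(k+1)}\le1/(4kG)$. Given any one query, the probability that some other query falls in its successor's cell is at most $\alpha$. Therefore

$$
u_n\le\sum_{j<k}w_ja_j^2\,\alpha=km\alpha\le U .
$$

Call an edge *revealed* if some query to it is answered truthfully. The set of revealed edges depends only on the queries.

We claim that the revealed edges do not connect the ground to the root. A simple path between them consists of edges $e_0,\dots,e_k$, each the successor of the one before. Suppose all of them are revealed, and let $t_j$ be the first round in which $e_j$ is queried. For $j<k$, the edge $e_j$ is answered truthfully in some round $t\ge t_j$, and this requires $t_{j+1}>t$. So $t_0<t_1<\dots<t_k$, which is impossible in $k$ rounds.

Now draw $\theta$ uniformly and condition on the queries. Flip all labels in the root's component of the revealed graph. This component excludes the ground, so the flip preserves the law of $\theta$. It also preserves every response.

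Consider an unqueried edge of layer $k$. Its lower endpoint lies outside the root's component, since any other path from it to the root passes through the ground. The flip therefore changes the sign of $f_\theta$ on that edge's cell. Given the attacker's view, $f_\theta$ is equally likely to be $a_k$ or $-a_k$ there.

Each edge of layer $k$ is unqueried with probability at least $1-\alpha$. So every attacker has average risk at least

$$
m(1-\alpha)\ge\frac{r^{-k}}2\cdot\frac34\ge GU. \qquad ∎
$$

### S.6 Proof of Theorem 5

The construction nests polynomial secret sharing (Shamir, 1979). Put $\Lambda=\lambda/32\ge2$, and let $q$ be a power of two with $2r^{k+1}\le q<4r^{k+1}$. Identify the field $\mathbb F_q$ with a vector space over $\mathbb F_2$, with dot product $z\cdot y$.

Divide $[0,1]$ into layers $j=0,\dots,k+1$ of length $w_j=r^{-j}/Z$, where $Z\in[1,2]$ is the normalizing constant. Divide each layer into equal cells indexed by $(x,z)\in\mathbb F_q^2$. Set

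$$
K_j=r^{k+1-j},\qquad U=\Lambda^{-(k+1)}w_{k+1},\qquad m_j=\Lambda^jU,\qquad a_j=\sqrt{m_j/w_j}\le1 .
$$

For $\theta\in\mathbb F_q^{K_0}$, define $f_\theta$ on the cell $(x,z)$ of layer $j$ by

$$
f_\theta=a_j(-1)^{z\cdot P_j(x)},\qquad P_j(x)=\sum_{i=1}^{K_j}\theta_i\,x^{K_j-i}.
$$

Layer $j$ depends only on the first $K_j$ coordinates of $\theta$. Two different prefixes of this length give polynomials that agree at fewer than $q/2$ points. Their models therefore differ on at least a quarter of the layer.

**Entropy.** Let $S\subset B(f_0,p,\tau)$ be $\sqrt\lambda\,\tau$-separated, with $|S|\ge2$ and $\tau^2\ge U$. Let $j\le k+1$ be the largest index with $m_j\le4\Lambda\tau^2$. Two models that agree on all layers above $j$ have squared distance at most

$$
4\sum_{i\le j}m_i\le8m_j\le\lambda\tau^2 .
$$

Hence $j\le k$, and the members of $S$ have distinct prefixes of length $K_{j+1}$. By maximality of $j$, we also have $m_j>4\tau^2$.

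Some $f\in S$ has a prefix different from that of $f_0$, so it differs from $f_0$ on a quarter of layer $j$. If $p\le w_j/8$, then $|f-f_0|_p^2\ge m_j/2>\tau^2$, a contradiction. Consequently,

$$
\frac{\ln|S|}p\le\frac{8K_{j+1}\ln q}{w_j}\le16\,r^k\ln q .
$$

**Privacy.** Let the defender answer truthfully, and draw $\theta$ uniformly. The expected number of queries in layer $j$ is at most $K_j/(4(k+2))$. By Markov's inequality and a union bound, with probability at least $1/2$ every layer $j$ receives at most $K_j/2$ queries. In particular, the top layer receives none. Condition on any such set of queries.

Fix $j\le k$ and the prefix $\theta_1,\dots,\theta_{K_{j+1}}$. The $K_j-K_{j+1}\ge K_j/2$ lowest-order coefficients of $P_j$ remain independent and uniform. By polynomial interpolation, the values of $P_j$ at the distinct queried points are independent and uniform too. Thus the responses in layer $j$ are independent of this prefix, which determines both $\theta_1$ and all responses in higher layers. By downward induction on $j$, the responses are jointly independent of $\theta_1$.

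On the top layer, $f_\theta=(-1)^{z\cdot\theta_1}$, which is a fair sign whenever $z\ne0$. The average risk of every attacker is therefore at least

$$
\tfrac12(1-1/q)\,m_{k+1}\ge\tfrac14\Lambda^{k+1}U. \qquad ∎
$$

## References

Benedek, G. M. and Itai, A. (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65.

Blanc, G., Lange, J., Malik, A. and Tan, L.-Y. (2022). On the power of adaptivity in statistical adversaries. *COLT*.

Blanc, G. and Valiant, G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*.

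Chandrasekaran, V., Chaudhuri, K., Giacomelli, I., Jha, S. and Yan, S. (2020). Exploring connections between active learning and model extraction. *USENIX Security*.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Ghazi, B., Manurangsi, P. and Steinke, T. (2027). Is preventing model distillation possible? A theoretical perspective. *ICLR*, to appear. arXiv:2612.45912.

Karchmer, A. (2023). Theoretical limits of provable security against model extraction by efficient observational defenses. *SaTML*.

Kesarwani, M., Mukhoty, B., Arya, V. and Mehta, S. (2018). Model extraction warning in MLaaS paradigm. *ACSAC*.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14.

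Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22.

Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, 97.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

Tramèr, F., Zhang, F., Juels, A., Reiter, M. K. and Ristenpart, T. (2016). Stealing machine learning models via prediction APIs. *USENIX Security*.

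Wang, G., Yang, Y. and Ding, J. (2025). Model privacy: a unified framework for understanding model stealing attacks and defenses. arXiv:2502.15567.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27.
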